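\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title[Harvesting and seeding of species-rich guilds]{Harvesting and seeding of species-rich guilds: sharp laws for the long-run yield}
\author{Claude}
\date{Autonomous unpublished manuscript}

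\begin{abstract}
We study the largest long-run average profit from harvesting and seeding an ecosystem with many species. The species form finitely many guilds of $n$ members. They interact through the guild totals, have constant prices, and are subject to independent environmental noise. We assume that the noise-free system has a nondegenerate optimal steady state that needs no seeding, and we determine, up to a constant factor, how much profit the noise destroys.

If the members of each guild are equivalent, the loss has order $n^{-2}$, $n^{-2}\log^2n$, $n^{-2\al/(2-\al)}$ or $1/\log n$, according as an explicit growth-to-noise ratio satisfies $\al>1$, $\al=1$, $0<\al<1$ or $\al=0$. For a single guild of equivalent species we find the exact constant, a strategy that attains it, and the abundance distribution that every asymptotically optimal strategy produces.

Seeding is essential. If $\al<1$, then without seeding the loss stays bounded away from zero as $n$ grows. Coordination is essential as well. For equivalent species and $\al>0$, every strategy with constant single-species thresholds loses more than the optimum by a power of $n$.
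\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:int}

Many exploited communities contain a large number of species, or of local stocks, that use the same resources but react differently to the environment. Such diversity is believed to act as an insurance, because a bad year for one species is offset by a good year for another \cite{D98,YL99}. The effect has been measured in fisheries \cite{S10}, and it is natural to value diversity by the profit that it adds under optimal management \cite{BX03}.

This insurance does not maintain itself. When equivalent competitors are driven by independent multiplicative noise, their abundances drift apart and a few of them come to hold almost all the biomass \cite{KS24,MTD25}. A manager can resist this by harvesting the common species and restocking the rare ones. We ask how much of the cost of the noise can be removed in this way, and how it should be done.

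For one species, optimal harvesting is well understood, both with discounting \cite{AS98} and for the long-run average yield \cite{HNUW19,AH22}. Interacting species were considered by Lungu and {\O}ksendal \cite{LO01}. Hening, Tran, Phan and Yin \cite{HTPY19} added seeding to the problem. They studied the Hamilton--Jacobi--Bellman equation and computed strategies for one and two species by a Markov chain approximation. Hening and Tran \cite{HT20} treated bounded rates, and found numerically that constant thresholds are no longer optimal for two species. Grid methods cannot reach communities with many species, and these works leave open what good management of such a community looks like.

We answer this question for ecosystems made of large guilds. We use the controlled dynamics of \cite{HTPY19}, with constant prices, and replace the discounted criterion by the long-run average one. A species in our model has no regulation of its own. Therefore the law of large numbers for a guild holds only if the manager enforces it, and the cost of enforcing it determines the answer.

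The closest earlier results concern systems without optimization. Multiplicative noise with a floor is known to produce power laws \cite{LS96,G99}. A transition between even and condensed states was found for wealth in \cite{BM00}, and for communities with immigration in \cite{KS24,MTD25}. On the control side, Tang and Tsai \cite{TT18} solved asymptotically a different many-particle problem, in which a limited drift is used to keep independent Brownian particles alive. We are not aware of an earlier rate, or of an asymptotically optimal strategy, for the problem studied here.

Our contributions are listed below. The first three assume independent noise and a nondegenerate optimal steady state without seeding (Assumption \ref{a:1}).
\begin{enumerate}
\item We find the order of the loss caused by the noise. The guilds may compete or prey on each other, and their members may have unequal growth rates.
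\item For one guild of equivalent species we find the exact asymptotic loss, a strategy that attains it, and the resulting abundance distribution.
\item We show that seeding is necessary when the noise is strong. When all guilds present at the optimum are harvested and their members are equivalent, we show that constant thresholds miss the optimal rate by a power of $n$.
\item For equivalent species and dissipative dynamics we allow an additional shared noise. The independent part of the noise then still costs at most $O(1/\log n)$.
\end{enumerate}

Section \ref{sec:mod} contains the model and the theorems, and Section \ref{sec:ex} applies them to logistic, competitive and predator-prey systems. The bounds that hold for every strategy are proved in Appendix \ref{sec:low}. The strategies are constructed in Appendix \ref{sec:up}.

\section{Model and Results}\label{sec:mod}

We work on a filtered probability space that satisfies the usual conditions, with $\mathcal F_0$ rich enough to carry a uniform random variable. There are $k$ guilds, each with a pool of $n$ species. Let $X_{ai}(t)$ be the density of species $i$ of guild $a$, let $N_a=\sum_iX_{ai}$, and let $N=(N_1,\dots,N_k)$. The dynamics is
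\begin{equation}\label{e:X}
dX_{ai}=X_{ai}\big[(F_a(N)-e_i)\,dt+\sg_a\,dW_{ai}\big]-dY_{ai}+dZ_{ai}.
\end{equation}
The $W_{ai}$ are the components of a standard Brownian motion, and $\sg_a>0$. The processes $Y_{ai}$ and $Z_{ai}$ record the cumulative harvest and seeding. The \emph{handicaps}
\[
0=e_1\le e_2\le\dots\le e_n
\]
measure how far each species falls short of the best member of its guild. We call the species \emph{equivalent} if all handicaps vanish.

\para{Notation.} We write $Y_a=\sum_iY_{ai}$, $Z_a=\sum_iZ_{ai}$ and $b_a(N)=N_aF_a(N)$. The letter $C$ denotes a positive constant that may change from line to line. It does not depend on $n$, the handicaps or the strategy.

\para{Control strategy.} A pair $(Y,Z)$ is admissible for the initial state $X(0-)=x$ if its components are adapted, right continuous, nondecreasing, zero at time $0-$ and integrable at each time, and if \eqref{e:X} has a global nonnegative solution.

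\para{The long-run harvesting-seeding problem.} A unit of guild $a$ sells for $f_a>0$ and costs $g_a>f_a$ to seed. The yield of a strategy and the optimal yield are
\[
J(Y,Z)=\limsup_{T\to\infty}\frac1T\,\E\sum_a\big[f_aY_a(T)-g_aZ_a(T)\big],
\qquad \lambda_n=\sup_{(Y,Z)}J(Y,Z).
\]
The number $\lambda_n$ does not depend on $x$, since any state can be reached at time $0$ at a finite cost.

\begin{asm}\label{a:1}
The function $F:[0,\infty)^k\to\R^k$ is Lipschitz and $C^2$. There are a nonzero state $N^*\in[0,\infty)^k$, numbers $p_a\in[f_a,g_a)$ and a constant $\kappa>0$ with the following properties.
\begin{itemize}
\item[(a)] Let $c_a=F_a(N^*)$. If $N_a^*>0$, then either $c_a>0$ and $p_a=f_a$, or $c_a=0$ and $p_a>f_a$.
\item[(b)] For all $N\in[0,\infty)^k$,
\[
G(N):=p\cdot b(N^*)-p\cdot b(N)\ge\kappa|N-N^*|^2 .
\]
\end{itemize}
\end{asm}

\begin{rem}
This is the value-loss condition of turnpike theory \cite{M76}, and $p$ is a vector of shadow prices. We call guild $a$ \emph{retained} if $N_a^*>0$. By (a), a retained guild is either harvested at the per-capita rate $c_a$, or left alone because it is worth more than its market price. Steady states that need permanent stocking are not covered. By Lemma \ref{l:run} below, the optimal yield without noise is
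\[
\lambda^*=p\cdot b(N^*)=f\cdot b(N^*).
\]
It is attained with one species per retained guild and no seeding. For Lotka--Volterra dynamics, (b) holds if the quadratic function $p\cdot b$ is strictly concave and is maximal on $[0,\infty)^k$ at $N^*$.
\end{rem}

For a retained guild let $\al_a=2c_a/\sg_a^2$, and let $\al$ be the smallest of these numbers. For $j\ge1$ define
\[
\omega_j=\begin{cases}
j^{-2}&\text{if }\al>1,\\
j^{-2}\log^2(j+1)&\text{if }\al=1,\\
j^{-2\al/(2-\al)}&\text{if }0<\al<1,\\
1/\log(j+1)&\text{if }\al=0.
\end{cases}
\]

\begin{thm}\label{t:order}
Suppose Assumption \ref{a:1} holds. For every $n$ and all handicaps,
\[
C^{-1}\min_{j\le n}(e_j+\omega_j)\le\lambda^*-\lambda_n\le C\min_{j\le n}(e_j+\omega_j).
\]
In particular, for equivalent species $\lambda^*-\lambda_n$ has order $\omega_n$.
\end{thm}

Thus a large pool of equivalent species recovers the whole deterministic yield, however strong the noise and however expensive the seeding.

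\begin{rem}
The following heuristic explains the exponents for $\al>0$. Keep each species between a floor $\rho v$ and a ceiling $v$. Its stationary density is then proportional to $x^{\al-2}$. The guild total has an infinitesimal variance of order $v$, so a well-timed harvest holds it within $O(v)$ of its target, at a loss of order $v^2$. Seeding at the floor costs about $\rho^\al$. If $\al>1$, the floor is hardly needed and $v$ has order $1/n$. If $\al<1$, most species stay near the floor, and the total has the right size when $nv\rho^{1-\al}$ has order one. Minimizing $v^2+\rho^\al$ under this constraint gives $n^{-2\al/(2-\al)}$.
\end{rem}

\subsection{Exact asymptotics for one guild}
Consider a retained guild with $c_a>0$. Drop the index $a$, write $m=N_a^*$, and fix $q>0$. If $\al<1$, let $\nu=\al/(1-\al)$. Define
\begin{equation}\label{e:v}
v_n=\begin{cases}
\dfrac{\al m}{(\al-1)n}&\text{if }\al>1,\\[3mm]
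\dfrac{2m\log n}{n}&\text{if }\al=1,\\[3mm]
\Big(\dfrac{\nu(g-f)cm(1+\al)^2}{2q}\Big)^{\frac{1-\al}{2-\al}}\Big(\dfrac{\nu m}{n}\Big)^{\frac{\al}{2-\al}}&\text{if }\al<1.
\end{cases}
\end{equation}
Let $\rho_n=n^{-2}$ if $\al\ge1$, and $\rho_n=(\nu m/(nv_n))^{1/(1-\al)}$ if $\al<1$. Finally, let
\begin{equation}\label{e:Lam}
\Lambda_n=\max\Big\{1,\frac{2-\al}{\al}\Big\}\frac{q\,v_n^2}{(1+\al)^2}.
\end{equation}
If $k=1$, then $c>0$ automatically, because $\lambda^*=G(0)>0$.

\begin{thm}\label{t:exact}
Suppose Assumption \ref{a:1} holds, $k=1$, and the species are equivalent. Take $q=-fb''(m)/2$.
\begin{itemize}
\item[(a)] As $n\to\infty$, we have $\lambda^*-\lambda_n=(1+o(1))\Lambda_n$. The strategy \eqref{e:RB}--\eqref{e:YZ} has yield $\lambda^*-(1+o(1))\Lambda_n$.
\item[(b)] For each $n$ take any strategy started from $x=0$, and any horizon $T_n$, such that
\[
\frac1{T_n}\E\sum_i\big[fY_i(T_n)-gZ_i(T_n)\big]\ge\lambda^*-(1+o(1))\Lambda_n .
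\]
Then for every $\xi\ge0$,
\[
\frac1{mT_n}\,\E\int_0^{T_n}\sum_iX_i(t)\one_{\{X_i(t)\le\xi v_n\}}\,dt\longrightarrow\min\{\xi,1\}^{\al}.
\]
\end{itemize}
\end{thm}

Up to small corrections, the strategy in (a) is the following. Each species is seeded at the floor $\rho_nv_n$. Biomass that grows past the ceiling $v_n$ is marked for harvest, but it is removed only when the guild total exceeds $m+v_n/(1+\al)$. So the individual densities decide which species to harvest, and the total decides when.

By (b), the biomass is carried on average by a number of species of order $1/v_n$. This is a positive fraction of the pool if $\al>1$, but only of order $n^{\al/(2-\al)}$ if $\al<1$.

\subsection{The need for seeding and for coordination}
A \emph{constant threshold strategy} makes a jump at time $0$ and then reflects each $X_{ai}$ in a fixed interval with endpoints $0\le u_{ai}<u'_{ai}\le\infty$. No control is applied at an endpoint equal to $0$ or $\infty$. This is the multi-species version of the rule conjectured in \cite{HTPY19} for one species.

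\begin{thm}\label{t:need}
Suppose Assumption \ref{a:1} holds.
\begin{itemize}
\item[(a)] If $\al<1$, there is $\e_0>0$ such that $J(Y,0)\le\lambda^*-\e_0$ for every $n$, all handicaps, every initial state and every strategy without seeding.
\item[(b)] If $\al>0$ and the species are equivalent, then for large $n$ every constant threshold strategy satisfies
\[
\lambda^*-J(Y,Z)\ge C^{-1}\begin{cases}n^{-1}&\text{if }\al>1,\\ n^{-1}\log n&\text{if }\al=1,\\ n^{-\al}&\text{if }\al<1.\end{cases}
\]
\end{itemize}
\end{thm}

In each case the bound in (b) exceeds $\omega_n$ by at least a positive power of $n$. This is a quantitative counterpart of the numerical observation in \cite{HT20}.

\subsection{Shared noise}
Part of the environment usually affects all members of a guild alike. To model this, add the term $X_{ai}\,dW^0_a$ to \eqref{e:X}. Here $W^0$ is a $k$-dimensional Brownian motion with any covariance matrix, independent of $W$. Let $\bar\lambda$ be the optimal yield of the $k$-species system
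\begin{equation}\label{e:bar}
d\bar N_a=\bar N_a\big[F_a(\bar N)\,dt+dW_a^0\big]-d\bar Y_a+d\bar Z_a
\end{equation}
over strategies adapted to $W^0$. The next result does not use Assumption \ref{a:1}.

\begin{thm}\label{t:shared}
Suppose the species are equivalent and $F$ is Lipschitz. Suppose also that $p\cdot b(N)\le C-\kappa|N|^2$ for some $p\in\prod_a[f_a,g_a]$ and $\kappa>0$. Then in the model with shared noise,
\[
\lambda_n\ge\bar\lambda-C/\log n\qquad\text{for }n\ge2 .
\]
If in addition $p\cdot b$ is concave for every $p\in\prod_a[f_a,g_a]$, then $\lambda_n\le\bar\lambda$, and hence $\lambda_n\to\bar\lambda$.
\end{thm}

The case $\al=0$ of Theorem \ref{t:order} shows that the rate $1/\log n$ in the first assertion cannot be improved in general.

\section{Examples}\label{sec:ex}

\subsection{A single guild}
Let $F(N)=r-\gamma N$ with $r,\gamma>0$. Then $m=r/(2\gamma)$, $\lambda^*=fr^2/(4\gamma)$ and $\al=r/\sg^2$. For equivalent species and $\sg^2<r$, Theorem \ref{t:exact} gives
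\[
1-\frac{\lambda_n}{\lambda^*}\sim\Big(\frac{r\sg^2}{r^2-\sg^4}\Big)^2\frac1{n^2}.
\]
For $\sg^2=r$ the relative loss is asymptotic to $(\log n/n)^2$. For $\sg^2>r$ it has order $n^{-2r/(2\sg^2-r)}$, and only in this regime does the leading term depend on $g$. The transition occurs at half the noise intensity $\sg^2=2r$ at which an unmanaged species stops being persistent.

Now take the handicaps $e_i=(i-1)/n$. Without noise, species $1$ alone gives the optimal yield. With noise, Theorem \ref{t:order} shows that the loss has order $n^{-2/3}$ if $\al>1$, and $n^{-2\al/(2+\al)}$ if $\al<1$. The same theorem, applied to a sub-pool, shows that a strategy using only $j$ species loses at least $C^{-1}\omega_{j+1}$. To attain the optimal order one therefore has to use at least a constant multiple of $n^{1/3}$ species in the first case, and of $n^{(2-\al)/(2+\al)}$ species in the second.

\subsection{Two-guild ecosystems}
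In both examples the members of each guild are equivalent.

\begin{exm}
Take the coefficients of the competitive system in \cite{HTPY19}:
\[
F_1=3-2N_1-N_2,\qquad F_2=2-N_1-2N_2,
\]
with $\sg_1=\sg_2=3$, $f=(1,2)$ and $g=(4,4)$. Assumption \ref{a:1} holds with $p=f$ and $N^*=(12/23,7/23)$. We get $c=(38/23,20/23)$, $\lambda^*=32/23$ and $\al=40/207$.

Since $F_a\le3<\sg_a^2/2$, all species die out without seeding, and the yield is then zero for every $n$. With seeding, $32/23-\lambda_n$ has order $n^{-40/187}$.
\end{exm}

\begin{exm}
Consider a prey guild and a valuable predator guild:
\[
F_1=4-N_1-N_2,\qquad F_2=-1+N_1-N_2,
\]
with $f=(1,13)$ and $g=(6,20)$. Take $p=(3,13)$ and $N^*=(13/4,3/4)$. With $y=N-N^*$ we find $G=3y_1^2-10y_1y_2+13y_2^2$, which is positive definite, and $c=(0,3/2)$. The prey is left to the predators, so $\al=0$. For any positive noise intensities the loss has order $1/\log n$. One unharvested guild is enough to make the returns to diversity logarithmic.
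\end{exm}

\begin{thebibliography}{HNUW19}

\bibitem[AH22]{AH22} L.~H.~R. Alvarez and A.~Hening, \emph{Optimal sustainable harvesting of populations in random environments}, Stochastic Process. Appl. \textbf{150} (2022).

\bibitem[AS98]{AS98} L.~H.~R. Alvarez and L.~A. Shepp, \emph{Optimal harvesting of stochastically fluctuating populations}, J. Math. Biol. \textbf{37} (1998).

\bibitem[BM00]{BM00} J.-P. Bouchaud and M.~M\'ezard, \emph{Wealth condensation in a simple model of economy}, Physica A \textbf{282} (2000).

\bibitem[BX03]{BX03} W.~A. Brock and A.~Xepapadeas, \emph{Valuing biodiversity from an economic perspective: a unified economic, ecological, and genetic approach}, Amer. Econ. Rev. \textbf{93} (2003).

\bibitem[D98]{D98} D.~F. Doak et al., \emph{The statistical inevitability of stability-diversity relationships in community ecology}, Amer. Nat. \textbf{151} (1998).

\bibitem[F02]{F02} E.~R. Fernholz, \emph{Stochastic Portfolio Theory}, Springer, 2002.

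\bibitem[G99]{G99} X.~Gabaix, \emph{Zipf's law for cities: an explanation}, Quart. J. Econ. \textbf{114} (1999).

\bibitem[H85]{H85} J.~M. Harrison, \emph{Brownian Motion and Stochastic Flow Systems}, Wiley, 1985.

\bibitem[HNUW19]{HNUW19} A.~Hening, D.~H. Nguyen, S.~C. Ungureanu and T.~K. Wong, \emph{Asymptotic harvesting of populations in random environments}, J. Math. Biol. \textbf{78} (2019).

\bibitem[HT20]{HT20} A.~Hening and K.~Q. Tran, \emph{Harvesting and seeding of stochastic populations: analysis and numerical approximation}, J. Math. Biol. \textbf{81} (2020), 65--112.

\bibitem[HTPY19]{HTPY19} A.~Hening, K.~Q. Tran, T.~T. Phan and G.~Yin, \emph{Harvesting of interacting stochastic populations}, J. Math. Biol. \textbf{79} (2019), 533--570; arXiv:1810.05609.

\bibitem[K83]{K83} I.~Karatzas, \emph{A class of singular stochastic control problems}, Adv. Appl. Probab. \textbf{15} (1983).

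\bibitem[KS24]{KS24} D.~A. Kessler and N.~M. Shnerb, \emph{Dominance to egalitarian transition in diverse communities}, arXiv:2407.08451.

\bibitem[LS96]{LS96} M.~Levy and S.~Solomon, \emph{Power laws are logarithmic Boltzmann laws}, Int. J. Mod. Phys. C \textbf{7} (1996).

\bibitem[L{\O}01]{LO01} E.~Lungu and B.~{\O}ksendal, \emph{Optimal harvesting from interacting populations in a stochastic environment}, Bernoulli \textbf{7} (2001), 527--539.

\bibitem[M76]{M76} L.~W. McKenzie, \emph{Turnpike theory}, Econometrica \textbf{44} (1976).

\bibitem[MTD25]{MTD25} E.~Mallmin, A.~Traulsen and S.~De Monte, \emph{Fluctuating growth rates link turnover and unevenness in species-rich communities}, arXiv:2505.01376.

\bibitem[S10]{S10} D.~E. Schindler et al., \emph{Population diversity and the portfolio effect in an exploited species}, Nature \textbf{465} (2010).

\bibitem[T79]{T79} H.~Tanaka, \emph{Stochastic differential equations with reflecting boundary condition in convex regions}, Hiroshima Math. J. \textbf{9} (1979).

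\bibitem[TT18]{TT18} W.~Tang and L.-C. Tsai, \emph{Optimal surviving strategy for drifted Brownian motions with absorption}, Ann. Probab. \textbf{46} (2018); arXiv:1512.04493.

\bibitem[YL99]{YL99} S.~Yachi and M.~Loreau, \emph{Biodiversity and ecosystem productivity in a fluctuating environment: the insurance hypothesis}, Proc. Natl. Acad. Sci. USA \textbf{96} (1999).

\end{thebibliography}

\appendix

\section{Bounds for Arbitrary Strategies}\label{sec:low}

Assumption \ref{a:1} is in force throughout this appendix.

\subsection{Runs and their loss}
A \emph{run} is an admissible strategy started from $x=0$, together with a horizon $T>0$. For a run we write $\av{\phi}=T^{-1}\E\int_0^T\phi(X(t))\,dt$, and we define the seeding and removal rates
\[
z_a=\frac{\E Z_a(T)}T,\qquad h_a=\frac{\E[Y_a(T)+N_a(T)]}T+\sum_ie_i\av{x_{ai}} .
\]
The \emph{loss} of the run is
\[
\ell=\lambda^*-\frac1T\E\sum_a\big[f_aY_a(T)-g_aZ_a(T)\big].
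\]
A strategy started from $x$ can be started from $0$ instead, by seeding $x$ at time $0$. This does not change $J$, and then $\lambda^*-J=\liminf_{T\to\infty}\ell$. It is therefore enough to bound the loss of runs from below.

Let $\cL$ be the generator of \eqref{e:X} without controls and handicaps. Our test functions are built by sums, products and compositions from functions of one variable that are $C^1$ and piecewise $C^2$, so It\^o's formula applies to them.

\begin{lem}\label{l:run}
Every run satisfies $\av{|N|^2}<\infty$, $h_a=\av{b_a}+z_a$, and
\begin{equation}\label{e:loss}
\ell=\av G+(p-f)\cdot h+(g-p)\cdot z+\sum_af_a\Big(\frac{\E N_a(T)}T+\sum_ie_i\av{x_{ai}}\Big).
\end{equation}
If $\phi$ depends only on the densities in guild $a$, and $-\theta_1\le\partial_{ai}\phi\le\theta_2$ for all $i$, then
\begin{equation}\label{e:basic}
-\av{\cL\phi}\le\theta_1h_a+\theta_2z_a .
\end{equation}
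\end{lem}

\begin{proof}
Localizing the equation for $p\cdot N\ge0$ gives $\av G\le\lambda^*+p\cdot z$. Hence $\av{|N|^2}<\infty$, and the stochastic integrals below are martingales. Summing \eqref{e:X} over $i$ gives $h_a=\av{b_a}+z_a$. Thus $\lambda^*=\av G+p\cdot(h-z)$, which yields \eqref{e:loss}.

By It\^o's formula, with the mean value theorem at the jumps,
\begin{align*}
-\theta_1\E N_a(T)&\le\E\phi(X(T))-\phi(0)\\
&\le T\av{\cL\phi}+\theta_1\Big(\E Y_a(T)+T\sum_ie_i\av{x_{ai}}\Big)+\theta_2\E Z_a(T).
\end{align*}
This is \eqref{e:basic}.
\end{proof}

For the rest of this appendix fix a retained guild $a$ with $\al_a=\al$, and drop its index. Write
\[
M=\sum_ix_i,\qquad m=N_a^*,\qquad S=\sum_ix_i^2,\qquad \Delta=|N-N^*| .
\]
Note that $\Delta$ involves all the guilds. We have $|F-c|\le C\Delta$ and $|FM-cm|\le C(\Delta+\Delta^2)$. We only need runs with $\ell\le\lambda^*+1$. For these, Lemma \ref{l:run} gives
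\begin{equation}\label{e:apr}
\av{\Delta^2}+z+\frac{\E M(T)}T+\sum_ie_i\av{x_i}\le C\ell,\qquad h\le C .
\end{equation}

\begin{lem}\label{l:layer}
For all $\eta>0$ and $s_i>0$, we have
$\av{\sum_ix_i\one_{\{s_i\le x_i\le e^\eta s_i\}}}\le C\eta$.
\end{lem}

\begin{proof}
Take $\phi$ with $\partial_i\phi=\min\{\log^+(x_i/s_i),\eta\}$. Then $\av{\cL\phi}\le\eta h$, by \eqref{e:basic} for $-\phi$. On the other hand,
$\cL\phi\ge\frac{\sg^2}2\sum_ix_i\one_{\{s_i\le x_i\le e^\eta s_i\}}-\eta|F|M$.
\end{proof}

In the next three subsections we consider a sequence of runs, possibly with different pools. We are also given integers $n\to\infty$ and sets $I$ of at most $n$ species of the guild, such that
\begin{equation}\label{e:I}
\Av{\sum_{i\notin I}x_i}\to0 .
\end{equation}
Here $n$ need not be the size of the pool.

\subsection{Fluctuations of the total}
Suppose $\al>0$. Let $\zeta(\xi)=\xi^2$ for $\xi\le1$, and $\zeta(\xi)=2\xi-1$ for $\xi\ge1$. Given a scale $v>0$, set
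\[
H=\frac vm\sum_i\zeta(x_i/v).
\]
This is a truncated and rescaled Simpson index. It satisfies $H\le2M/m$ and $mvH\le S$. The test function in the next proof is the cubic of the Brownian follower problem (see \cite{K83}), with a barrier that depends on the composition of the guild.

\begin{lem}\label{l:var}
If $v\to0$ and $\ell=O(v^2)$, then for every fixed $\eta>0$,
\[
\av{(M-m)^2\one_{\{\Delta\le\eta\}}}\ge(v/\al)^2\av{H^2}-o(v^2).
\]
\end{lem}

\begin{proof}
Put $s=vH/\al$, $D=m+s-M$ and $\theta=v^{3/4}$. Then $-1\le\partial_iD\le-1+Cv$ and $\partial_i^2D\ge0$. Choose $\Phi$ with $\Phi'(D)=\min\{D^+,\theta\}^2$. Applying \eqref{e:basic} to $-\Phi(D)$ gives
\[
\av{\cL\Phi(D)}\le\theta^2z=o(v^2).
\]
We have $\frac{\sg^2}2S\ge cms$ and $F\sum_ix_i\partial_iD\ge-cm-C(v+\Delta+\Delta^2)$. Therefore
\[
\cL\Phi(D)\ge cm\,(s\Phi''-\Phi')-C\theta^2(v+\Delta+\Delta^2)-C\theta v^2(1+\Delta).
\]
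By \eqref{e:apr}, the last two terms have average $o(v^2)$. Hence $\av{s\Phi''-\Phi'}\le o(v^2)$.

Note that $M-m=s-D$. If $0\le D\le\theta$, then $s\Phi''-\Phi'=2sD-D^2=s^2-(M-m)^2$. If $D<0$, then $s\Phi''-\Phi'=0\ge s^2-(M-m)^2$. If $D>\theta$, then $s\Phi''-\Phi'=-\theta^2$, while $s\le Cv$ and $|M-m|\ge\theta-Cv$. In all cases
\[
s\Phi''-\Phi'\ge s^2-(1+Cv^{1/4})(M-m)^2 .
\]
We use this bound on $\{\Delta\le\eta\}$. On $\{\Delta>\eta\}$ we use instead
\[
s\Phi''-\Phi'\ge-\theta^2\ge s^2-C_\eta\theta^2\Delta^2 .
\]
Averaging and using \eqref{e:apr} proves the lemma.
\end{proof}

\subsection{The cost of evenness}
We still suppose $\al>0$. Let $\mu(\rho)$ be the mean of the probability density on $[\rho,1]$ that is proportional to $\xi^{\al-2}$. As $\rho\to0$,
\[
\mu(\rho)\sim\begin{cases}(\al-1)/\al&\text{if }\al>1,\\ 1/\log(1/\rho)&\text{if }\al=1,\\ \rho^{1-\al}/\nu&\text{if }\al<1.\end{cases}
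\]
We call sequences $\rho,v\to0$ \emph{balanced} if $nv\mu(\rho)\to m$. The sequences $\rho_n,v_n$ of Section \ref{sec:mod} are balanced. Define
\[
\chi=\frac{1-\al}{1+\al}\Big(\frac z{cm\rho^\al}-1\Big)\ \text{ if }\al<1,\qquad\chi=0\ \text{ if }\al\ge1,
\]
and let $\pi=m^{-1}\av{\sum_ix_i\delta_{x_i/v}}$ be the distribution of biomass over rescaled sizes.

\begin{lem}\label{l:even}
Let $\rho,v$ be balanced. Suppose $\ell=O(\rho^\al)$ if $\al<1$, and $\ell=O(\rho\log^2\rho)$ if $\al\ge1$. Then
\[
\av H+\chi\ge\frac\al{1+\al}-o(1).
\]
If moreover $\av H\to\al/(1+\al)$ and $\chi\to0$, then $\pi$ converges weakly to $\al\xi^{\al-1}\one_{(0,1)}(\xi)\,d\xi$.
\end{lem}

\begin{proof}
\emph{Step 1: the test functions.} For a bounded function $w\ge0$ put
\[
\cK w(\xi)=\xi w(\xi)+\al^{-1}\xi^2w'(\xi),\qquad\Psi_w=\sum_{i\in I}x_iw(x_i/v).
\]
Take $\phi$ with $\partial_i\phi=w(x_i/v)\one_{\{i\in I\}}$. Then $\cL\phi=cv\sum_{i\in I}\cK w(x_i/v)+(F-c)\Psi_w$, and \eqref{e:basic} gives
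\begin{equation}\label{e:w}
0\le cv\Av{\sum_{i\in I}\cK w(x_i/v)}+C\av{\Delta\Psi_w}+z\sup w .
\end{equation}

Let $\tau_*=(\al-1)^+/(\al+1)$. For $\tau_*<\tau<1$ define $w_\tau=0$ on $[1,\infty)$, and
\[
w_\tau(\xi)=\Big(\al\xi^{-\al}\int_\xi^1(1-t)(t-\tau)t^{\al-2}\,dt\Big)^+,\qquad0<\xi<1 .
\]
The integral is negative near $0$, increases on $(0,\tau)$, and decreases to $0$ on $(\tau,1)$. So $w_\tau$ is positive exactly on an interval $(\xi_\tau,1)$ with $0<\xi_\tau<\tau$. On that interval $\cK w_\tau=(\xi-1)(\xi-\tau)$, and outside it $\cK w_\tau=0$. It follows that
\[
\cK w_\tau(\xi)\le\zeta(\xi)-(1+\tau)\xi+\tau-(1-\tau)(\xi-1)^+ .
\]
We insert this in \eqref{e:w} and use \eqref{e:I} and $\av M\to m$. The result is
\begin{equation}\label{e:key}
\av H\ge A_\tau+(1-\tau)\int(1-1/\xi)^+\,d\pi-o(1),
\end{equation}
where
\[
A_\tau=1+\tau-\frac{\tau nv}m-\frac{z\sup w_\tau}{cm}-C\av{\Delta\Psi_{w_\tau}} .
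\]
We claim that one can choose $\tau\to\tau_*$ so that
\begin{equation}\label{e:A}
A_\tau\ge\frac\al{1+\al}-\chi-o(1).
\end{equation}
This will prove the first assertion.

\emph{Step 2: the case $\al\ge1$.} Fix a small $\eta>0$. If $\al>1$, take $\tau=\tau_*+\eta$. Then $w_\tau$ is a fixed bounded function, so
\[
A_\tau\to1-\frac\tau{\al-1}=\frac\al{1+\al}-\frac\eta{\al-1}.
\]
If $\al=1$, take $\tau=(1+\eta)/(2\log(1/\rho))$. The integral defining $w_\tau$ is at most $\frac12$, and also at most $\frac12-\tau(\log(1/\xi)-1)$. Hence
\[
\xi_\tau\ge e^{-1}\rho^{1/(1+\eta)},\qquad\sup w_\tau\le C\rho^{-1/(1+\eta)},\qquad\Psi_{w_\tau}\le nv\le C\log(1/\rho).
\]
Together with \eqref{e:apr} this gives $A_\tau\to(1-\eta)/2$. In both cases \eqref{e:A} follows by letting $\eta$ tend to $0$ slowly enough.

\emph{Step 3: the case $\al<1$.} Take $\tau=\frac{1-\al}{1+\al}\rho^{1-\al}$, so that $\tau nv/m\to\al/(1+\al)$. Evaluating the integral gives, for $t>0$,
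\[
w_\tau(\rho t)\le\frac{\rho^{-\al}}{1+\al}\Big((1+C\tau)t^{-\al}-\frac\al t\Big)^+ .
\]
The maximum over $t$ of the bracket is $(1-\al)(1+C\tau)^{1/(1-\al)}$. Therefore
\[
\sup w_\tau\le(1+o(1))\frac{1-\al}{1+\al}\rho^{-\al},\qquad w_\tau(\xi)\le C(\xi+\rho)^{-\al}\one_{\{\xi\le1\}} .
\]
Since $z=O(\rho^\al)$, the claim \eqref{e:A} follows once we show that $\av{\Delta\Psi_{w_\tau}}\to0$.

Fix $0<\eta<\min\{1-\al,\al^2/2\}$, and put $\beta=\al+\eta$ and $\tilde w=(\xi+\rho)^{-\beta}$. Then
\[
\cK\tilde w\le-\frac\eta\al\xi\tilde w+\frac\beta\al\rho^{1-\beta}.
\]
Since $nv=O(\rho^{\al-1})$, inequality \eqref{e:w} gives
\[
\frac{c\eta}\al\av{\Psi_{\tilde w}}\le C\av{\Delta\Psi_{\tilde w}}+O(\rho^{-\eta}).
\]
Because $\Psi_{\tilde w}\le M\rho^{-\beta}$, we have $\Delta\Psi_{\tilde w}\le\e\Psi_{\tilde w}+C_\e\Delta^2\rho^{-\beta}$ for every $\e>0$. Taking $\e$ small and fixed, we obtain
\[
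\av{\Psi_{w_\tau}}\le C\av{\Psi_{\tilde w}}=O(\rho^{-\eta}).
\]
H\"older's inequality also gives the pointwise bound
\[
\Psi_{w_\tau}\le Cv^\al\sum_{i\in I}x_i^{1-\al}\le C(nv)^\al M^{1-\al}\le C\rho^{\al^2-\al}(1+\Delta).
\]
Splitting according to whether $\Delta\le\rho^{\al^2/2}$, we conclude that
\[
\av{\Delta\Psi_{w_\tau}}\le\rho^{\al^2/2}\av{\Psi_{w_\tau}}+C\rho^{\al^2/2-\al}\av{\Delta^2}\to0 .
\]

\emph{Step 4: equality.} Suppose $\av H\to\al/(1+\al)$ and $\chi\to0$. By \eqref{e:key} and \eqref{e:A}, $\int(1-1/\xi)^+d\pi\to0$. The total mass of $\pi$ tends to $1$. So the measures are tight, and each limit point $\pi_\infty$ is a probability measure on $[0,1]$.

As $\tau\to\tau_*$, the functions $w_\tau$ converge locally uniformly on $(0,1)$ to a positive function. Given $w\in C_c^1(0,1)$, there is thus $\e>0$ such that $w_\tau\pm\e w\ge0$ eventually. Repeat the derivation of \eqref{e:key} with these two functions. The additional error terms are $O(z+\av{\Delta M})=o(1)$, so we obtain
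\[
\int\big(w+\al^{-1}\xi w'\big)\,d\pi_\infty=0 .
\]
Hence $\pi_\infty=\gamma\xi^{\al-1}d\xi$ on $(0,1)$ for some constant $\gamma$. Lemma \ref{l:layer} excludes an atom at $1$. Finally, $\av H=\int\xi^{-1}\zeta(\xi)\,d\pi$ converges along the subsequence to $\int\xi\,d\pi_\infty=\gamma/(1+\al)$. Thus $\gamma=\al$, which leaves no mass at $0$.
\end{proof}

\begin{prop}\label{p:low}
Let $\al>0$ and $q>0$. Suppose that for every $q'<q$ we have $G\ge q'(M-m)^2$ near $N^*$. Then $\ell\ge(1-o(1))\Lambda_n$. If $\ell\le(1+o(1))\Lambda_n$, then $\pi$, formed with $v=v_n$, converges weakly to $\al\xi^{\al-1}\one_{(0,1)}(\xi)\,d\xi$.
\end{prop}

\begin{proof}
We may assume $\ell\le2\Lambda_n$. Put $E_n=qv_n^2/(1+\al)^2$. If $\al<1$, then \eqref{e:v} is equivalent to
\begin{equation}\label{e:foc}
(g-f)cm\rho_n^\al=2E_n/\nu .
\end{equation}
So, for every $\al>0$, Lemmas \ref{l:var} and \ref{l:even} apply with $\rho_n,v_n$. Let $t=\frac{1+\al}\al\av H$. By \eqref{e:loss}, Lemma \ref{l:var} and Jensen's inequality,
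\[
\ell\ge E_nt^2+(g-f)z-o(E_n).
\]
For $\al\ge1$ we drop the second term. For $\al<1$ we rewrite it using \eqref{e:foc} and $1+2/\nu=(2-\al)/\al$. In both cases
\[
\frac{\ell-\Lambda_n}{E_n}\ge(t-1)^2+\frac{2(1+\al)}\al\Big(\av H+\chi-\frac\al{1+\al}\Big)-o(1).
\]
The first assertion follows from Lemma \ref{l:even}. If the left side tends to $0$, then $t\to1$ and $\chi\to0$, and the same lemma gives the second assertion.
\end{proof}

\subsection{Unharvested guilds}
The test function in the next proof is a truncated Shannon entropy of the relative abundances. The entropy of market weights plays a similar role in stochastic portfolio theory \cite{F02}.

\begin{prop}\label{p:zero}
If $\al=0$, then $\liminf\ell\log n>0$.
\end{prop}

\begin{proof}
We may assume $\ell\to0$. Now $c=0$ and $p>f$, so \eqref{e:loss} gives $h+z\le C\ell$. Let $\Phi(M)=\sqrt{1+(M-m)^2}$. Then $|\Phi'FM|\le C\Delta^2$, and \eqref{e:basic} for $-\Phi$ gives
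\begin{equation}\label{e:S}
\av{S\one_{\{M\le2m\}}}\le C\ell .
\end{equation}

Put $l=\log(4n)$, $w(x)=\min\{1,l^{-1}\log^+(2m/x)\}$ and $\psi(x)=\int_0^xw$. Then $0\le\psi(x)-xw(x)\le x/l$. Choose a nonnegative $\vartheta\in C_c^2(0,2m)$ with $\vartheta(M)=1/M$ on $[m/2,3m/2]$, and let $\phi=\vartheta(M)\sum_{i\in I}\psi(x_i)$. We have $|\partial_i\phi|\le C$, so $-\av{\cL\phi}\le C\ell$. Moreover,
\begin{align*}
\cL\phi\le{}&F\sum_{i\in I}\big[\vartheta(M)x_iw(x_i)+M\vartheta'(M)\psi(x_i)\big]\\
&-\frac{\sg^2\vartheta(M)}{2l}\sum_{i\in I}x_i\one_{\{x_i>m/(2n)\}}+CS\one_{\{M\le2m\}} .
\end{align*}
On $\{\Delta\le m/2\}$ the first term is at most $C\Delta/l$, and the second is at most $-\frac{\sg^2}{3ml}(\sum_{i\in I}x_i-m/2)$. On $\{\Delta>m/2\}$ the first term is at most $C\Delta^2$, and the second is nonpositive. By \eqref{e:apr}, \eqref{e:I} and \eqref{e:S}, we obtain $(\sg^2/6-o(1))/l\le C\ell$.
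\end{proof}

\subsection{Proofs of the lower bounds on the loss}

\begin{proof}[Proof of the first inequality in Theorem \ref{t:order}]
Write $\Theta=\min_j(e_j+\omega_j)\le\omega_1$. If the inequality fails, there is a sequence of pools and runs with $\ell/\Theta\to0$. Let $j$ be the largest index with $e_j\le\Theta/2$. Then $\omega_j\ge\Theta/2$, so $\ell=o(\omega_j)$. By \eqref{e:apr}, the sets $I=\{1,\dots,j\}$ satisfy \eqref{e:I}.

Choose integers $j'\to\infty$ so slowly that $\ell=o(\omega_{j'})$, and put $n=\max\{j,j'\}$. Then $|I|\le n\to\infty$ and $\ell=o(\omega_n)$. This contradicts Proposition \ref{p:low} with $q=\kappa$ if $\al>0$, and Proposition \ref{p:zero} if $\al=0$.
\end{proof}

If $k=1$ and $q=-fb''(m)/2$, then $G=(q+o(1))(M-m)^2$ as $M\to m$. So Proposition \ref{p:low}, with $I$ the whole pool, proves the lower bound in Theorem \ref{t:exact}(a), and also Theorem \ref{t:exact}(b).

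\begin{proof}[Proof of Theorem \ref{t:need}]
(a) Put $\gamma=\sg^2/2-c>0$. Without seeding,
\[
X_i(t)\le x_i\exp\Big(\int_0^t(F-\sg^2/2)\,ds+\sg W_i(t)\Big).
\]
Hence $\log M(t)\le-\gamma t+C_0\int_0^t\Delta\,ds+o(t)$ almost surely, where $C_0>0$ is a Lipschitz constant of $F$. Let $\bar\Delta_T=T^{-1}\int_0^T\Delta\,dt$. If $T$ is large and $\bar\Delta_T\le\gamma/(4C_0)$, then $M\le m/2$ on $[T/2,T]$, and so $\bar\Delta_T\ge m/4$. Therefore
\[
\liminf_{T\to\infty}\bar\Delta_T\ge\e_1:=\min\{\gamma/(4C_0),m/4\}\quad\text{almost surely.}
\]
Jensen's inequality, Fatou's lemma and \eqref{e:loss} give $\lambda^*-J\ge\kappa\e_1^2$.

(b) Take $\rho=1/n$ and $v=m/(n\mu(\rho))$. These are balanced, and $v$ has the order that appears in the statement. If the statement fails, there are runs of constant threshold strategies with $n\to\infty$ and $\ell=o(v)$. Then $\chi\le0$ eventually, and Lemma \ref{l:even} gives $\liminf\av H>0$. We show that $\av H\to0$.

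Let $w_i$ be the bounded solution on $(u_i,u_i')$ of
\[
\tfrac{\sg^2}2x^2w_i''+(c+\sg^2)xw_i'-w_i+1=0
\]
that vanishes at those endpoints that lie in $(0,\infty)$. The equation has constant coefficients in the variable $\log x$. By the maximum principle, $0\le w_i\le1$. Also, $w_i\ge\e_\eta>0$ at logarithmic distance at least $\eta$ from both endpoints, with $\e_\eta$ independent of the interval. Define $\psi_i$ by
\[
(c+1)\psi_i=x+cxw_i+\tfrac{\sg^2}2x^2w_i' .
\]
The equation for $w_i$ shows that $\psi_i'=w_i$. Put $\Xi=\sum_i\psi_i(X_i)-m/(c+1)$. The reflection terms in $d\Xi$ vanish, so for $t>0$,
\[
d\Xi=\big[(c+1)\Xi+O(\Delta+\Delta^2)\big]dt+\sg\sum_iX_iw_i(X_i)\,dW_i .
\]
Let $\Phi=\sqrt{1+\Xi^2}$. Since $|\Phi'|\le1$ and $\Xi\Phi'\ge(\Phi')^2$, the drift of $\Phi$ is at least
\[
c(\Phi')^2+\tfrac{\sg^2}2\Phi''\sum_iX_i^2w_i(X_i)^2-C\Delta^2 .
\]
The average of this drift is at most $\E[M(T)+M(0)]/T$. This is at most $C\ell$, by \eqref{e:apr} and $M(0)\le Z_a(T)$. It follows that
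\[
\av{\one_{\{|\Xi|>1\}}}+\Av{\one_{\{|\Xi|\le1\}}\sum_ix_i^2w_i(x_i)^2}\le C\ell .
\]
Now use $mH\le\sum_i\min\{x_i^2/v,2x_i\}$, and apply Lemma \ref{l:layer} to the species within logarithmic distance $\eta$ of an endpoint. We get
\[
\av H\le C_\eta\ell/v+C\eta+C\sqrt\ell .
\]
Since $\eta$ is arbitrary, $\av H\to0$. This is a contradiction.
\end{proof}

\section{Construction of the Strategies}\label{sec:up}

We use the following facts about reflected Brownian motion \cite[Chapter 5]{H85}, stated for its exponential. Let
\[
dR=R(c'\,dt+\sg\,dW)-dU+dL
\]
be reflected in $[u,v]\subset(0,\infty)$, with $U$ acting at $v$ and $L$ acting at $u$. Put $\al'=2c'/\sg^2$ and $I_0=\int_u^vx^{\al'-2}dx$. The law of $R(t)$ converges in total variation to the stationary density $x^{\al'-2}/I_0$, and
\begin{equation}\label{e:push}
\frac{\E L(t)}t\to\frac{\sg^2u^{\al'}}{2I_0},\qquad\frac{\E U(t)}t\to\frac{\sg^2v^{\al'}}{2I_0}.
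\end{equation}
For the stationary process, \eqref{e:push} holds with equality for every $t>0$.

\subsection{A strategy for arbitrary dynamics}

\begin{proof}[Proof of Theorem \ref{t:shared}]
Let $R_{ai}$ be independent stationary processes as above, driven by $W_{ai}$, with $c'=0$, $u=v/\sqrt n$ and mean $1/n$. Then $I_0=\frac12n\log n$ and $v=O(n^{-1/2})$. The sum $\Sigma_a=\sum_iR_{ai}$ has mean $1$ and variance at most $v$. By \eqref{e:push}, both $\sum_iU_{ai}$ and $\sum_iL_{ai}$ grow at the mean rate $\sg_a^2/\log n$.

Given a strategy for \eqref{e:bar} started from $0$, set $X_{ai}=\bar N_aR_{ai}$. Then $N_a=\bar N_a\Sigma_a$. By the product rule, $X$ solves the equation with shared noise for the controls
\begin{align*}
dY_{ai}&=R_{ai}\,d\bar Y_a+\bar N_a\,dU_{ai}+(F_a(N)-F_a(\bar N))^+X_{ai}\,dt,\\
dZ_{ai}&=R_{ai}\,d\bar Z_a+\bar N_a\,dL_{ai}+(F_a(N)-F_a(\bar N))^-X_{ai}\,dt .
\end{align*}
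The processes $R_{ai}$ are independent of $(\bar N,\bar Y,\bar Z)$. So the first terms earn the same expected profit as $(\bar Y,\bar Z)$. Per unit of time, the second terms cost at most $C\,\E|\bar N(t)|/\log n$, and the third terms cost at most $C\sqrt v\,\E|\bar N(t)|^2$.

Since $\bar\lambda\ge0$, we only need horizons $T$ at which $(\bar Y,\bar Z)$ has average profit at least $-1$. At such horizons the argument of Lemma \ref{l:run} gives $T^{-1}\E\int_0^T|\bar N|^2dt\le C$. This proves the first assertion.

Conversely, take any strategy for the $kn$ species. As in Lemma \ref{l:run}, we have $\E\int_0^T|N|^2dt<\infty$. Let $\E^0$ denote conditional expectation given the whole path of $W^0$, and put $\bar N=\E^0N$. Since $W^0$ has increments independent of the past, $\E^0$ maps adapted processes to processes adapted to $W^0$. It commutes with stochastic integration against $W^0$ and annihilates integrals against $W$. Hence $\bar N$ solves \eqref{e:bar} with
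\[
d\bar Y_a=d\E^0Y_a+\theta_a^+dt,\qquad d\bar Z_a=d\E^0Z_a+\theta_a^-dt,\qquad\theta=b(\bar N)-\E^0b(N).
\]
The additional profit rate $f\cdot\theta^+-g\cdot\theta^-$ is the minimum of $p\cdot\theta$ over the vertices $p$ of $\prod_a[f_a,g_a]$. Under the concavity assumption it is nonnegative, by Jensen's inequality. Thus $\lambda_n\le\bar\lambda$.
\end{proof}

\subsection{The strategy with a deferred harvest}
Suppose Assumption \ref{a:1} holds, the species are equivalent, and $\al>0$. We keep the guilds that are not retained at zero. On the corresponding face of $[0,\infty)^k$, the function $G$ has a minimum at the relative interior point $N^*$ and grows at most quadratically. So $G\le C\Delta^2$ on this face. Fix $q>0$ such that $G\le(q+o(1))\Delta^2$ on the face as $\Delta\to0$.

For each retained guild form $v_n$, $\rho_n$ and $\Lambda_n$ with its own parameters, and denote the last quantity by $\Lambda_{n,a}$. Let $\bar v$ be the largest of the $v_n$, and put $\eta=\bar v^{1/8}$. We now describe the strategy in one retained guild, for large $n$. We drop the indices $a$ and $n$, so that $\al$ stands for $\al_a$ until the end of this subsection. Set
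\[
s=\frac v{1+\al},\qquad\hat v=\frac{m-\eta}{n\mu(\rho)}=(1+o(1))v,\qquad u=\rho\hat v .
\]
Let $\hat F$ be the point of $[c-\eta^2,c+\eta^2]$ closest to $F(N)$, and let
\[
K=\eta^{-1/2}+n^3(M-m-s)^+ .
\]
Each density is the sum $X_i=R_i+B_i$ of an unmarked part $R_i$, reflected in $[u,\hat v]$, and a marked part $B_i$:
\begin{equation}\label{e:RB}
\begin{aligned}
dR_i&=R_i(\hat F\,dt+\sg\,dW_i)-dU_i+dL_i,&R_i(0)&=\hat v,\\
dB_i&=B_i\big((\hat F-K)\,dt+\sg\,dW_i\big)+dU_i,&B_i(0)&=0 .
\end{aligned}
\end{equation}
Then $B_i\ge0$, and $X$ solves \eqref{e:X} with
\begin{equation}\label{e:YZ}
dY_i=\big[KB_i+(F-\hat F)^+X_i\big]dt,\qquad dZ_i=dL_i+(F-\hat F)^-X_i\,dt .
\end{equation}

\begin{prop}\label{p:up}
For large $n$ this strategy is admissible, and
\[
\lambda^*-J(Y,Z)\le(1+o(1))\sum_a\Lambda_{n,a},
\]
where the sum is over the retained guilds.
\end{prop}

\begin{proof}
\emph{Step 1: existence and moments.} Put
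\[
Q_i=B_i+\frac{(R_i-u)^2}{2(\hat v-u)} .
\]
The equation for $Q_i$ has no reflection terms. In the variables $(R,Q)$ of all guilds, \eqref{e:RB} is therefore an equation with locally Lipschitz coefficients and normal reflection in a convex set. Such an equation has a unique strong solution up to explosion \cite{T79}.

We have $B_i\le Q_i\le B_i+\hat v$. The drift of $Q_i$ is at most $(C-\eta^{-1/2})B_i+Cv$, and its diffusion coefficient is at most $C(B_i+v)$. Hence, for each $j\ge2$ and all large $n$, the drift of $Q_i^j$ is at most $C_jv^j-Q_i^j$. This excludes explosion and gives
\begin{equation}\label{e:mom}
\sup_t\E B_i(t)^j\le C_jv^j,\qquad\sup_t\E M(t)^j\le C_jn^j .
\end{equation}
In particular the strategy is admissible.

Below, the averages $\av\cdot$ are taken over $[0,T]$. For each $n$, the estimates hold for all sufficiently large $T$.

\emph{Step 2: comparison with independent processes.} Define $R_i^\pm$ and $L_i^\pm$ as in \eqref{e:RB}, with $c\pm\eta^2$ in place of $\hat F$. The difference $\log R_i^--\log R_i$ is continuous, has finite variation, and cannot increase while it is positive. Hence $R_i^-\le R_i$, and similarly $R_i\le R_i^+$. The pushing terms at $u$ are half the local times there, so $R_i^-\le R_i$ also gives $L_i\le L_i^-$.

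Replacing $c$ by $c\pm\eta^2$ changes the stationary density by a factor $1+O(\eta^2\log n)$. In stationarity, therefore,
\[
n\E R_i^\pm=m-\eta+o(\eta),\qquad S_0:=n\E(R_i^+)^2=(1+o(1))\al ms .
\]
By \eqref{e:push},
\begin{equation}\label{e:seed}
\frac1T\sum_i\E L_i(T)\le(1+o(1))cm\rho^\al .
\end{equation}
Let $\cG$ be the set of states in which
\[
m-2\eta\le\sum_iR_i\le m,\qquad\sum_iR_i^2\le S_0+\eta\hat v,\qquad\max_iB_i\le v\eta^{-1/2}.
\]
By Bernstein's inequality, a sum of independent variables in $[0,\hat v]$ with bounded total mean deviates from its mean by more than $\eta/2$ with probability at most $2\exp(-\eta^2/(Cv))$. We apply this to $R_i^\pm$ and to $(R_i^+)^2/\hat v$, and we use \eqref{e:mom} for $\max_iB_i$. It follows that $\av{\one_{\cG^c}}=O(n^{-j})$ for every $j$. By \eqref{e:mom} and the Cauchy--Schwarz inequality, the set $\cG^c$ contributes $O(n^{-j})$ to each of the averages below.

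\emph{Step 3: above the level $m+s$.} The total satisfies
\begin{equation}\label{e:M}
dM=\Big(\hat FM-K\sum_iB_i\Big)dt+\sg\sum_iX_i\,dW_i+\sum_idL_i .
\end{equation}
Put $P=(M-m-s)^+$. Averaging \eqref{e:M} gives $\av{K\sum_iB_i}\le C(1+\av P)$. On $\cG$ we have $\sum_iB_i\ge P$. So $n^3\av{P^2}\le C(1+\av P)$, and hence $\av{P^2}=O(n^{-3})$.

\emph{Step 4: below the level $m+s$.} Put $D=(m+s-M)^+$. On $\cG\cap\{D>0\}$ we have $\sum_iB_i\le3\eta$ and $K=\eta^{-1/2}$. On this set the drift in \eqref{e:M} is at least $(1-o(1))cm$, and
\[
\frac{\sg^2}2S\le\frac{\sg^2}2\Big(\sum_iR_i^2+(2\hat v+\max_iB_i)\sum_iB_i\Big)\le(1+o(1))cms .
\]
The terms $dL_i$ can only decrease $D$. It\^o's formula for $D^{j+1}$ therefore gives
\[
\av{D^j}\le(1+o(1))js\av{D^{j-1}}+O(n^{-4}),\qquad j=1,2,3,
\]
where $D^0=1$. Thus $\av D=O(s)$, $\av{D^2}\le2s\av D+o(s^2)$ and $\av{D^3}=O(v^3)$. Since $M-m=(s-D)+P$, we conclude that
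\begin{equation}\label{e:fl}
\av{(M-m)^2}\le(1+o(1))s^2 .
\end{equation}
For $\theta\ge2s$ we also get
\[
\av{(M-m)^2\one_{\{|M-m|>\theta\}}}\le C(n^{-3}+v^3/\theta).
\]

\emph{Step 5: the loss.} Let $C_0$ be a Lipschitz constant of $F$. The last estimate, used in each retained guild, gives
\[
\av{\Delta^2\one_{\{\Delta>\eta^2/C_0\}}}\le C\bar v^3\eta^{-2}=o(\bar v^2).
\]
Together with \eqref{e:fl}, this shows that $\av G\le(1+o(1))q\sum_as_a^2$. We have $\hat F=F$ unless $\Delta>\eta^2/C_0$, so
\[
\av{(F-\hat F)^-M}\le C\eta^{-2}\av{\Delta^2\one_{\{\Delta>\eta^2/C_0\}}}\le C\bar v^{5/2}.
\]
All retained guilds have $p_a=f_a$. By \eqref{e:loss}, \eqref{e:mom} and \eqref{e:seed},
\[
\lambda^*-J\le(1+o(1))\sum_a\big[qs_a^2+(g_a-f_a)c_aN_a^*\rho_a^{\al_a}\big].
\]
If $\al_a\ge1$, the second term in the bracket is $o(s_a^2)$. If $\al_a<1$, it equals $2qs_a^2/\nu_a$, by \eqref{e:foc}. In both cases the bracket is $(1+o(1))\Lambda_{n,a}$.
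\end{proof}

\subsection{Proofs of the upper bounds on the loss}
For $k=1$ we may take $q=-fb''(m)/2$ in Proposition \ref{p:up}. This completes the proof of Theorem \ref{t:exact}.

\begin{proof}[Proof of the second inequality in Theorem \ref{t:order}]
Let $\lambda_j^0$ be the optimal yield with $j$ equivalent species in each guild. We first show that $\lambda^*-\lambda_j^0\le C\omega_j$. For large $j$ and $\al>0$ this follows from Proposition \ref{p:up}, since each $\Lambda_{j,a}$ is $O(\omega_j)$. For $\al=0$ it follows from Theorem \ref{t:shared} with $W^0=0$, in which case $\bar\lambda\ge\lambda^*$. For the finitely many remaining $j$ it follows from $\lambda_j^0\ge0$.

Now consider a pool with handicaps, and let $j\le n$. Use only the first $j$ species of each guild, and cancel their handicaps by additional seeding at the rates $e_iX_{ai}$. In this way we can reproduce any strategy for $j$ equivalent species. By Lemma \ref{l:run}, every run with $\ell\le\lambda^*+1$ has $\av{|N|}\le C$, so the additional cost is at most $Ce_j$ per unit of time. Hence $\lambda_n\ge\lambda_j^0-Ce_j$, and minimizing over $j$ finishes the proof.
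\end{proof}

\end{document}
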